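# An approximation scheme for the robust $k$-facility location problem with penalties and a fixed number of outlier budgets in planar and doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a robust facility location problem with penalties in which at most $k$ facilities may be opened and the clients form groups, each with its own outlier budget. For any fixed number of groups, we give a randomized polynomial-time approximation scheme in planar graphs and in metrics of bounded doubling dimension. Opening costs and penalties are arbitrary, and neither $k$ nor any outlier budget is exceeded. The colorful $k$-median problem in these metrics, with a fixed number of colors, is a special case. If connection costs are a fixed integer power of the distance, as in $k$-means, the method gives a quasi-polynomial-time scheme.

## 1 Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the opening cost plus the cost of connecting all clients. A few remote clients can dominate this objective. Charikar et al. [9] proposed two remedies: ignoring a given number of *outliers*, and paying a *penalty* for each unserved client. Wang et al. [27] joined the two in the robust facility location problem with penalties (RFLPWP). They gave combinatorial algorithms with ratios 3 and 2, and asked how much further the ratio can be lowered. For outliers alone, Luo [25] has since obtained a ratio below 1.52. In general metrics, the lower bound of 1.463 for the UFLP [19] limits all such progress.

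A single outlier budget allows a solution to ignore one community entirely. The *colorful* model prevents this by giving each of $\gamma$ groups its own budget [6,22]. Without a bound on the number of facilities, there is an $O(\log\gamma)$-approximation [22]. A bound of $k$ facilities makes the problem much harder, since choosing which clusters to serve becomes a multidimensional knapsack problem. For the $k$-center objective, constant ratios are known when $\gamma$ is fixed [3,4]. For the $k$-median objective, constant ratios are known for one budget [21,24]. The published algorithms that we know for several budgets open extra facilities [21], exceed the budgets [14], or take time exponential in $k$ and in the number of outliers [2].

In planar graphs and doubling metrics one can hope for a polynomial-time approximation scheme (PTAS), that is, a $(1+\epsilon)$-approximation for every fixed $\epsilon>0$. Without outliers, both the UFLP and $k$-median have one [11,13,18]. For one outlier budget, Friggstad et al. [17] gave a PTAS for uniform opening costs, and a scheme for $k$-median that opens $(1+\epsilon)k$ facilities. The scheme of Cohen-Addad et al. [10] for doubling metrics respects $k$ but exceeds the budget by a factor $1+O(\epsilon)$. Exact budgets can be added to the dynamic program of Arora et al. [5] for the Euclidean plane. They can also be added to the dynamic programs based on the embeddings of [12,26], which take quasi-polynomial time.

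In this paper, we consider the *colorful $k$-RFLPWP*, which has opening costs, penalties, a bound $k$ and $\gamma$ outlier budgets. For fixed $\gamma$, we give a randomized PTAS in planar graphs and in metrics of bounded doubling dimension, and it violates no constraint. Apart from the Euclidean plane, we know of no earlier PTAS in these metrics for $k$-median with two outlier budgets. Our guarantee is in fact stronger than a PTAS. Compared with any given solution, the opening cost does not increase at all, and the cost of *each* group increases by a factor of at most $1+\epsilon$. The restriction to fixed $\gamma$ cannot be dropped unless P = NP.

The difficulty lies with the clients that a random decomposition separates from their facilities. We can neither discard them nor open facilities for them. We therefore express the cost through questions of the form "is a facility open within distance $r$ of client $j$?". When the decomposition spoils such a question, we ask it at a nearby *proxy* point, whose neighborhood is kept intact. The main tool is a short list of proxy assignments, computed without knowing the optimum. For every solution, some assignment in the list loses almost no positive answers in total, and none at all when the answers are unweighted.

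Several ingredients come from earlier work. Choosing representatives greedily by priority is used for $k$-center with outliers in [8]. Our update of the priorities is the classical perceptron, or approachability, argument [7]. Badly cut clients are relocated in [10], distance scales are divided into bands in [13,18], and colors are treated one at a time at growing radii in [4].

Sect. 2 defines the problem and collects the tools. Sect. 3 constructs the list of proxy assignments. Sect. 4 presents the approximation scheme and its analysis, and Sect. 5 discusses what remains open.

## 2 Preliminaries

We are given a finite metric space $(V,d)$, a facility set $\mathcal F\subseteq V$ with opening costs $f_i\ge0$, and an integer $k\ge1$. There is a set $\mathcal C$ of $n$ clients, each located at a point of $V$, with penalties $p_j\in[0,\infty]$. Several clients may share a point, and we also write $j$ for the location of client $j$. The clients are partitioned into groups $\mathcal C_1,\dots,\mathcal C_\gamma$ with outlier budgets $q_1,\dots,q_\gamma$. Let the binary variables $y_i,x_{ij},z_j,o_j$ stand for opening, connecting, penalizing and ignoring. The colorful $k$-RFLPWP is

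$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F} f_iy_i+\sum_{i\in\mathcal F}\sum_{j\in\mathcal C}d(i,j)x_{ij}+\sum_{j\in\mathcal C}p_jz_j\\
\text{s. t.}\quad&\sum_{i\in\mathcal F}x_{ij}+z_j+o_j\ge1,\quad\forall j\in\mathcal C,\\
&x_{ij}\le y_i,\quad\forall i\in\mathcal F,\ j\in\mathcal C,\\
&\sum_{j\in\mathcal C_g}o_j\le q_g,\quad g=1,\dots,\gamma,\\
&\sum_{i\in\mathcal F}y_i\le k.
\end{aligned}
$$

The RFLPWP is the case $\gamma=1$, $k=|\mathcal F|$. Colorful $k$-median is the case $f\equiv0$, $p\equiv\infty$.

Put $m_g:=|\mathcal C_g|-q_g$. We may assume that $m_g\ge1$. For $S\subseteq\mathcal F$, let $f(S):=\sum_{i\in S}f_i$ and $c_j(S):=\min\{p_j,d(j,S)\}$. Let $\mathrm{cost}_g(S)$ be the sum of the $m_g$ smallest values $c_j(S)$ with $j\in\mathcal C_g$. The problem is to minimize $f(S)+\sum_g\mathrm{cost}_g(S)$ subject to $|S|\le k$. Writing $x^+:=\max\{x,0\}$, we have

$$
\mathrm{cost}_g(S)=\int_0^\infty\bigl(m_g-|\{j\in\mathcal C_g:c_j(S)\le r\}|\bigr)^+\,dr.\tag{1}
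$$

We denote by $B(x,\rho)$ the closed ball of radius $\rho$ around $x$. A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius. It is *planar* if it is the shortest-path metric of a given connected planar graph with positive edge lengths. Throughout, $(V,d)$ is planar or has doubling dimension bounded by a constant. We use only the following two known properties.

**Lemma 1** *There are a constant $\beta\ge1$ and a function $\tau$, depending only on the class of metrics, such that the following can be done in polynomial time.*

(a) *Given $\Delta>0$, sample a partition of $V$ into parts of diameter at most $\Delta$, such that each ball $B(x,\rho)$ meets more than one part with probability at most $\beta\rho/\Delta$.*

(b) *Given a constant $\eta>0$ and a set $Y\subseteq V$ of diameter at most $\Delta$, construct a connected edge-weighted graph $H$ of treewidth at most $\tau(\eta)$, whose vertex set contains $Y$, such that $d(x,y)\le d_H(x,y)\le d(x,y)+\eta\Delta$ for all $x,y\in Y$.*

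*Proof* Part (a) is the padded decomposition theorem. See [1,23] for planar graphs and [20] for doubling metrics.

For (b) in a doubling metric, take a maximal set $Y'\subseteq Y$ with pairwise distances greater than $\eta\Delta/4$. Its size is bounded in terms of $\eta$ and the dimension. Join the points of $Y'$ to each other, and join every other point of $Y$ to its nearest point of $Y'$, with lengths given by $d$.

For planar graphs, we use the theorem of Fox-Epstein et al. [16] (see also [15]). It embeds a planar graph of diameter $\Delta'$, in polynomial time, into a graph of treewidth $(1/\eta')^{O(1)}$, so that no distance shrinks and none grows by more than $\eta'\Delta'$. Apply it with $\eta'=\eta/4$ to the subgraph induced by $B(y,2\Delta)$ for some $y\in Y$. This subgraph has diameter at most $4\Delta$ and contains all shortest paths between points of $Y$. $\square$

We also need a standard dynamic program. Let $H$ be a connected edge-weighted graph whose vertex set contains $\mathcal F$, with distinct facilities at positive distance. A *counter* is a function
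$$S\mapsto\sum_{v\in V(H)}\chi_v(d_H(v,S)),$$
where each $\chi_v$ is computable in polynomial time and takes polynomially bounded nonnegative integer values. For example, $|S|$ is a counter.

**Lemma 2** *Suppose that the treewidth of $H$ and the number of counters are bounded by constants. In polynomial time we can find, for every attainable vector of counter values, a nonempty set $S\subseteq\mathcal F$ of minimum opening cost that attains it.*

*Proof* Fix a shortest-path tree $T_i$ of $H$ rooted at each $i\in\mathcal F$. Call a labeling $\sigma:V(H)\to\mathcal F$ *consistent* if every ordered pair $(u,v)$ of adjacent vertices satisfies two conditions:

- if $u$ is the parent of $v$ in $T_{\sigma(v)}$, then $\sigma(u)=\sigma(v)$;
- $d_H(v,\sigma(v))\le d_H(v,\sigma(u))$.

Let $S_\sigma:=\{i\in\mathcal F:\sigma(i)=i\}$. Every nonempty $S$ equals $S_\sigma$ for a consistent labeling: label each vertex with its nearest member of $S$, breaking ties by index.

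Conversely, let $\sigma$ be consistent. The first condition gives $\sigma(v)\in S_\sigma$. By the second, $d_H(v,\sigma(v))$ changes along an edge by at most the length of that edge. It also vanishes on $S_\sigma$. Hence $d_H(v,\sigma(v))=d_H(v,S_\sigma)$.

The opening cost and the counters are therefore sums of terms that each depend on one label, and all constraints lie on edges. The usual dynamic program on a tree decomposition applies. Its state consists of the labels of a bag and the partial sums of the counters, so there are polynomially many states. $\square$

## 3 A proxy selection algorithm

Let $G$ be a graph on a vertex set $\Omega$, with weights $\omega\ge0$ of total $W$. A *proxy map* is a map $\pi:\Omega\to\Omega$ that sends each vertex to itself or to a neighbor, and whose image is an independent set. We call the vertices of the image *pivots*.

In our application, adjacent vertices are nearby points, so the pivots are far apart. An unknown set $Z\subseteq\Omega$ consists of the points close to an optimal facility. We want a proxy map that sends into $Z$ essentially as much weight as $Z$ has.

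### 3.1 The algorithm

**Algorithm 1** *(Proxy selection with tolerance $\theta>0$)*

**Step 0.** Set $y:=0\in\mathbb R^\Omega$ and $T:=\lfloor4W^2|\Omega|/\theta^2\rfloor+1$. Repeat Steps 1 and 2 a total of $T$ times, and output the $T$ maps obtained.

**Step 1.** Scan the vertices in nonincreasing order of $y$. Whenever the current vertex $v$ is still unmapped, map $v$ and all its unmapped neighbors to $v$. Call the resulting map $\pi$.

**Step 2.** Put $\alpha:=\sum_{x\in\Omega}\omega(x)(\mathbf e_{\pi(x)}-\mathbf e_x)$, where $\mathbf e_x$ is the unit vector of $x$. Update $y:=y-\alpha$.

*Example of Algorithm 1.* Let $G$ be a single edge $xx'$ with unit weights. One proxy map sends both vertices to $x$, and it fails for $Z=\{x'\}$. The other sends both to $x'$, and it fails for $Z=\{x\}$. So no single map works for all $Z$. If the algorithm starts with the first map, then $y$ becomes $(-1,1)$ and the second map is produced next.

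### 3.2 Analysis

**Theorem 1** *Algorithm 1 outputs $T$ proxy maps. For every $Z\subseteq\Omega$, one of them satisfies*
$$\omega(\pi^{-1}(Z))>\omega(Z)-\theta.$$

*Proof* A new pivot is unmapped, so it is adjacent to no earlier pivot. Hence each $\pi$ is a proxy map. The scanning order gives $y_{\pi(x)}\ge y_x$ for all $x$, so $\langle\alpha,y\rangle\ge0$. Since $\|\alpha\|_2\le2W$, we get
$$\|y-\alpha\|_2^2\le\|y\|_2^2+4W^2.$$
The final vector $y=-(\alpha_1+\dots+\alpha_T)$ thus has norm at most $2W\sqrt T$. By the Cauchy–Schwarz inequality,
$$\frac1T\sum_{s=1}^T\langle\alpha_s,\mathbf 1_Z\rangle\ge-2W\sqrt{|\Omega|/T}>-\theta.$$
The claim follows because $\langle\alpha,\mathbf 1_Z\rangle=\omega(\pi^{-1}(Z))-\omega(Z)$. $\square$

For integer weights and $\theta=1$, the conclusion reads $\omega(\pi^{-1}(Z))\ge\omega(Z)$. This will let us meet the outlier budgets exactly.

## 4 A polynomial-time approximation scheme

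We first solve a decision version. Given targets $U_1,\dots,U_\gamma\ge0$, we look for a cheap set $S$ with $|S|\le k$ whose group costs nearly meet the targets. Fix a rational $0<\epsilon\le1/3$ and define the constants

$$
\kappa:=2\cdot7^\gamma\beta,\quad\lambda:=\lceil8\gamma^2\kappa/\epsilon\rceil,\quad K:=\lambda^{6\gamma+5},\quad t:=\lceil\log_2(4\lambda K)\rceil,\quad M:=(3t+2)2^t.
$$

Note that $\lambda\ge\max\{100,\,7/\epsilon,\,8\beta\}$. To each integer $\ell$, called a *level*, we associate the scale $\Delta_\ell:=\lambda^\ell$. We multiply the distances, penalties and targets by a common factor so that every positive distance or penalty is at least $nK/\epsilon$. Then all the levels attached below to groups and to terms are positive.

### 4.1 The algorithm

The algorithm builds a graph $H$ of bounded treewidth and replaces the integrand of (1) by tests that can be evaluated in $H$. It uses Algorithm 1 in two ways: in Step 1 to preserve the outlier budgets, and in Step 4 to preserve the costs. The zones of Step 2 allow the dynamic program to work with a constant number of counters.

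**Algorithm 2** *(The approximation scheme)*

Try all choices in Steps 0, 1 and 4. The random choices in Steps 2 and 3 are independent of each other.

**Step 0. Guessing the thresholds.** For each group $g$, choose $R_g\le U_g$ among the distances and penalties. It is meant to be the $m_g$th smallest client cost of the group in an optimal solution. A group with $R_g=0$ is *trivial*. Trivial groups occur only in condition (A4) below, and elsewhere $g$ ranges over the other groups.

Define $e_g$ by $\Delta_{e_g-1}<R_g\le\Delta_{e_g}$. Fix multiples of 3,
$$a_g\in[e_g-6\gamma-1,\ e_g-2],\qquad b_g\in[e_g+1,\ e_g+6\gamma],$$
that are pairwise distinct over all groups. This is possible because each interval contains $2\gamma$ multiples of 3.

Each group has its own radii $r_s$ and weights $w_s$, whose index $g$ we suppress. They are defined by
$$r_0:=\epsilon R_g/n,\qquad w_s:=r_0(\lfloor\epsilon r_s/r_0\rfloor+1),\qquad r_{s+1}:=r_s+w_s.$$
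Let $J$ be the first index with $r_J\ge\Delta_{b_g}$.

A *term* of group $g$ is a pair $(j,s)$ with $j\in\mathcal C_g$, $0\le s<J$ and $p_j>r_s$. Its *weight* is $w_s/U_g$. Its *level* is the largest $\ell\equiv2\pmod3$ with $\Delta_\ell\le\min\{r_s,R_g\}$.

**Step 1. Choosing proxies for the budgets.** For each $g$, run Algorithm 1 with $\theta=1$ on the graph that joins two points of $V$ when their distance is at most $10\Delta_{b_g-1}$. The weight of a point is the number of clients $j\in\mathcal C_g$ located there with $p_j>R_g$. Choose a map $\pi_g$ from the list. Its pivots are the *pivots of level $b_g$*.

**Step 2. Constructing the zones.** For each $g$, draw $\rho_g$ uniformly from $[2\Delta_{b_g-1},3\Delta_{b_g-1}]$. Let $\psi_g:V\to V$ map $B(v,\rho_g)$ to $v$ for every pivot $v$ of $\pi_g$, and fix all other points.

Let $\phi_g$ be the composition of the maps $\psi_{g'}$ with $b_{g'}<a_g$, applied in increasing order of $b_{g'}$. Sample a partition by Lemma 1(a) with diameter bound $\Delta_{a_g}/2$, and let $\mathcal Q_g$ be its preimage under $\phi_g$. The *$\ell$-zones* are the parts of the common refinement of all $\mathcal Q_g$ with $a_g\ge\ell$. If there is no such $g$, the only $\ell$-zone is $V$.

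**Step 3. Determining the safe terms.** Draw a residue modulo $M$ uniformly, and *mark* the levels in this residue class. Let $L$ be the least positive marked level such that $\Delta_L\ge\operatorname{diam}(V)$ and $L>b_g+3t$ for all $g$. For each $\ell\equiv1\pmod3$ with $0<\ell<L$, sample a partition $\mathcal D_\ell$ by Lemma 1(a) with diameter bound $\Delta_\ell/2$.

For a term $(j,s)$, define $h$ by $\Delta_{h-1}<r_s\le\Delta_h$. The term is *safe* if both of the following hold:

- no level in $[h-1,h+3t]$ is marked;
- for some $\ell\in[h+1,h+3t]$ with $\ell\equiv1\pmod3$, the ball $B(j,2\Delta_{\ell-1})$ lies in one part of $\mathcal D_\ell$.

**Step 4. Choosing proxies for the unsafe terms.** Let $\Omega$ consist of the pairs $(x,\ell)$ with $x\in V$, $0<\ell<L$ and $\ell\equiv2\pmod3$. Join $(x,\ell)$ and $(y,\ell)$ if $x$ and $y$ lie in the same $\ell$-zone and $d(x,y)\le10\Delta_{\ell-1}$. The weight of $(x,\ell)$ is the total weight of the unsafe terms of level $\ell$ whose client is located at $x$. Run Algorithm 1 with $\theta=\epsilon$, and choose a map $\pi$ from the list.

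The points $v$ such that $(v,\ell)$ is a pivot of $\pi$ are the *pivots of level $\ell$*. The *proxy* of an unsafe term $(j,s)$ of level $\ell$ is the point $v$ with $\pi(j,\ell)=(v,\ell)$.

**Step 5. Constructing the graph $H$.**

*Step 5.1.* For $\ell\le0$, let $\mathcal P_\ell$ be the partition of $V$ into singletons, and let $\mathcal P_L:=\{V\}$. For $\ell=1,\dots,L-1$, obtain $\mathcal P_\ell$ by merging parts of $\mathcal P_{\ell-1}$ as follows. We call these parts *clusters*.

- If $\ell\equiv1\pmod3$, pick a point in each cluster. Merge the clusters whose points lie in the same part of $\mathcal D_\ell$ and in the same $\ell$-zone.
- If $\ell\equiv2\pmod3$ or $\ell=b_g$ for some $g$, consider each pivot $v$ of level $\ell$. Merge the clusters that lie in the $\ell$-zone of $v$ and meet $B(v,\Delta_{\ell-1})$.
- If $\ell=a_g$ for some $g$, let $\mathcal P_\ell$ be the partition into $\ell$-zones.
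- Otherwise, let $\mathcal P_\ell:=\mathcal P_{\ell-1}$.

*Step 5.2.* The center of a singleton is its point. Process the marked levels $0<\ell\le L$ in increasing order. For $X\in\mathcal P_\ell$, let $Y_X$ be the set of centers of the clusters of $\mathcal P_{\ell-M}$ inside $X$, and choose the center of $X$ in $Y_X$. Apply Lemma 1(b) to $Y_X$ with $\Delta=\Delta_\ell$ and $\eta=\lambda^{-M}$. This gives a graph $H_X$, whose vertices outside $Y_X$ are taken to be new. Let $H$ be the union of all these graphs.

**Step 6. Choosing the facilities.** Given a nonempty $S\subseteq\mathcal F$, a client $j\in\mathcal C_g$ *passes test $s$*, for $0\le s\le J$, if one of the following holds:

- $p_j\le r_s$;
- $(j,s)$ is a safe term and $d_H(j,S)\le r_s$;
- $(j,s)$ is an unsafe term with proxy $v$, and $d_H(v,S)\le r_s/2$;
- $s=J$ and $d_H(\pi_g(j),S)\le r_J/2$.

Let $N_{g,s}(S)$ be the number of clients of $\mathcal C_g$ that pass test $s$. Put
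$$
E_g(S):=\sum_{s<J}w_s\bigl(m_g-N_{g,s}(S)\bigr)^+,\qquad
\bar N_g(S):=\bigl|\{j\in\mathcal C_g:\min\{p_j,d_H(j,S)\}\le2\Delta_{a_g}\}\bigr|.
$$
Call $S$ *admissible* if $|S|\le k$ and the following conditions hold.

- (A1) $N_{g,J}(S)\ge m_g$ for every nontrivial group $g$.
- (A2) $\bar N_g(S)\le m_g$ for every nontrivial group $g$.
- (A3) $E_g(S)\le(1+5\epsilon)U_g$ for every nontrivial group $g$.
- (A4) Every trivial group $g$ has at least $m_g$ clients with $\min\{p_j,d_H(j,S)\}=0$.

Record an admissible set of minimum opening cost, if there is one.

**Step 7.** Record also the empty set if $\mathrm{cost}_g(\emptyset)\le U_g$ for all groups. Among the sets recorded in all trials, output one of minimum opening cost.

### 4.2 Analysis

We begin with two facts about Step 0. Since $r_{s+1}-r_0\le(1+\epsilon)r_s$, every $x\ge0$ satisfies
$$\sum_{s:\,r_s\le x}w_s\le(1+\epsilon)x.\tag{2}$$
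For $s<J$ we have $r_s<\Delta_{b_g}\le\lambda^{6\gamma+1}R_g$. A term $(j,s)$ of level $\ell$ has $\min\{r_s,R_g\}<\Delta_{\ell+3}$, and therefore
$$\Delta_\ell\le\min\{r_s,R_g\}\qquad\text{and}\qquad r_s\le K\Delta_{\ell-1}.\tag{3}$$

The next two lemmas describe the zones and the graph $H$.

**Lemma 3** (a) *The parts of $\mathcal Q_g$ have diameter at most $\Delta_{a_g}$. Two points $x,y$ are separated by $\mathcal Q_g$ with probability at most $\kappa\,d(x,y)/\Delta_{a_g}$.*

(b) *If $v$ is a pivot of level $b_g$, then $B(v,\Delta_{b_g-1})$ lies in one $b_g$-zone.*

*Proof* The map $\psi_g$ moves a point by at most $3\Delta_{b_g-1}$. The levels $b_g$ are distinct, so the maps with $b_g<\ell$ together move a point by at most $4\Delta_{\ell-2}\le\Delta_{\ell-1}$. Hence the parts of $\mathcal Q_g$ have diameter at most $\Delta_{a_g}/2+2\Delta_{a_g-1}\le\Delta_{a_g}$.

We claim that $\mathbb E\,d(\psi_g(x),\psi_g(y))\le7d(x,y)$. Write $\Delta:=\Delta_{b_g-1}$. If $d(x,y)\ge\Delta$, the claim holds because each point moves by at most $3\Delta$. Otherwise at most one pivot of $\pi_g$ lies within $3\Delta$ of $\{x,y\}$, since the pivots are more than $10\Delta$ apart. The distance can then increase only if exactly one of $x,y$ lies within $\rho_g$ of this pivot. This has probability at most $d(x,y)/\Delta$, and the increase is at most $3\Delta$. The claim follows.

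The radii $\rho_g$ are independent, so $\mathbb E\,d(\phi_g(x),\phi_g(y))\le7^\gamma d(x,y)$. Lemma 1(a) now gives the probability bound in (a).

For (b), let $a_{g'}>b_g$. The maps applied before $\psi_g$ in $\phi_{g'}$ send $B(v,\Delta)$ into $B(v,2\Delta)$, and $\psi_g$ sends this ball to $v$. So $\phi_{g'}$ is constant on $B(v,\Delta)$, and this ball lies in one part of $\mathcal Q_{g'}$. $\square$

**Lemma 4** *The graph $H$ is connected and has treewidth bounded by a constant. Moreover:*

(a) *$d_H(x,y)\ge d(x,y)$ for all $x,y\in V$.*

(b) *Let $x,y$ lie in one cluster of $\mathcal P_\ell$, where $0<\ell\le L$, and let $\ell'$ be the largest marked level below $\ell$. Then $d_H(x,y)\le d(x,y)+7\Delta_{\ell'}$.*

(c) *If $v$ is a pivot of level $\ell$, and $x\in B(v,\Delta_{\ell-1})$ lies in the $\ell$-zone of $v$, then $d_H(v,x)\le8\Delta_{\ell-1}$.*

*Proof* We first show by induction that the partitions $\mathcal P_\ell$ are nested, and that each cluster of $\mathcal P_\ell$ lies in one $\ell$-zone and has diameter at most $\Delta_\ell$. Every $(\ell-1)$-zone lies in an $\ell$-zone, and all merges take place inside $\ell$-zones. This gives the first two assertions.

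For $\ell\equiv1\pmod3$, a merged cluster has diameter at most $\Delta_\ell/2+2\Delta_{\ell-1}$. At a level with pivots, two pivots in one zone are more than $10\Delta_{\ell-1}$ apart. So no cluster is claimed twice, and a merged cluster has diameter at most $4\Delta_{\ell-1}$. For $\ell=a_g$, the diameter bound is Lemma 3(a).

The graph built up to a marked cluster $X$ consists of $H_X$ and the disjoint graphs of its subclusters, each attached to $H_X$ at a single vertex. Hence $H$ is connected and has treewidth at most $\tau(\lambda^{-M})$. A path in $H$ between points of $V$ splits into subpaths, each lying in one $H_X$ and having both ends in $Y_X$. This gives (a).

In a cluster of marked level $\ell$, every point is within $H$-distance $2\Delta_\ell$ of the center. This follows by induction, since $2\Delta_{\ell-M}+(\Delta_\ell+\Delta_{\ell-M})\le2\Delta_\ell$.

In (b), the points $x,y$ share a cluster of level $\ell'+M$. Let $x',y'$ be the centers of their clusters of level $\ell'$. Then
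$$d_H(x,y)\le2\Delta_{\ell'}+\bigl(d(x',y')+\Delta_{\ell'}\bigr)+2\Delta_{\ell'}\le d(x,y)+7\Delta_{\ell'}.$$
In (c), the points $v,x$ share a cluster of $\mathcal P_\ell$, so (b) applies with $\ell'\le\ell-1$. $\square$

Next we show that admissible sets are good solutions and can be found efficiently.

**Lemma 5** *Every admissible set $S$ satisfies $\mathrm{cost}_g(S)\le(1+6\epsilon)U_g$ for all groups $g$.*

*Proof* A trivial group has cost zero by (A4) and Lemma 4(a). Let $g$ be nontrivial. By (3), the proxy of a term $(j,s)$ of level $\ell$ is within $10\Delta_{\ell-1}\le r_s/2$ of $j$. Likewise $d(j,\pi_g(j))\le10\Delta_{b_g-1}\le r_J/2$. By Lemma 4(a), a client that passes test $s$ therefore has $c_j(S)\le r_s$.

So the integrand of (1) is at most $(m_g-N_{g,s}(S))^+$ for $r\ge r_s$, and by (A1) it vanishes for $r\ge r_J$. We obtain
$$\mathrm{cost}_g(S)\le m_gr_0+E_g(S)\le\epsilon R_g+(1+5\epsilon)U_g\le(1+6\epsilon)U_g.\qquad\square$$

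**Lemma 6** *For fixed $\epsilon$ and $\gamma$, Algorithm 2 runs in polynomial time.*

*Proof* The numbers of levels and radii are polynomial in the input size. The total weight is at most $n$ in Step 1, and at most $2Kn$ in Step 4 by (2). Hence all lists have polynomial length, and there are polynomially many trials. It remains to implement Step 6.

Call an index $s$ of group $g$ *low* if $r_s\le\Delta_{a_g}$, and *high* otherwise. We claim that, for every $S$ and every low $s$,
$$N_{g,s}(S)\le\bar N_g(S).\tag{4}$$
A client that passes test $s$ through its penalty or through a safe term is clearly counted in $\bar N_g(S)$. Suppose that $j$ passes through a proxy $v$, and let $\ell$ be the level of the term. Then $\ell\le a_g$ by (3). The points $j$ and $v$ share an $\ell$-zone, hence an $a_g$-zone, and the latter is a cluster of $\mathcal P_{a_g}$. Lemma 4(b) gives
$$d_H(j,S)\le d(j,v)+7\Delta_{a_g-1}+r_s/2\le r_s+7\Delta_{a_g-1}\le2\Delta_{a_g}.$$
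This proves (4).

Under (A2), inequality (4) lets us drop the positive part from every low summand of $E_g(S)$. Admissibility is therefore determined by the following counters:

- $|S|$ and the counts in (A4);
- $\bar N_g(S)$ and $\sum_{s\text{ low}}(w_s/r_0)N_{g,s}(S)$ for each $g$;
- $N_{g,s}(S)$ for each $g$ and each high $s$.

The ratios $w_s/r_0$ are integers, and their sum over low $s$ is at most $2n/\epsilon$ by (2). The number of high indices is constant, because $r_{s+1}\ge(1+\epsilon)r_s$ and $\Delta_{b_g}/\Delta_{a_g}\le\lambda^{12\gamma+1}$. Lemma 2 applies. $\square$

We now fix a nonempty set $S^*\subseteq\mathcal F$ with $|S^*|\le k$ and $\mathrm{cost}_g(S^*)\le U_g$ for all $g$. We will show that $S^*$ itself is likely to be admissible in some trial.

Write $c_j^*:=c_j(S^*)$, and let $i_j$ be a facility of $S^*$ nearest to $j$. Let $A_g$ consist of $m_g$ clients of $\mathcal C_g$ with the smallest values $c_j^*$. In Step 0, we take $R_g:=\max_{j\in A_g}c_j^*$. Then $R_g\le U_g$, and
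$$j\in\mathcal C_g\ \text{ and }\ c_j^*<R_g\quad\Longrightarrow\quad j\in A_g.\tag{5}$$

**Lemma 7** *There is a choice in Step 1 for which $S^*$ satisfies* (A1), (A2) *and* (A4), *whatever happens in Steps 2–5.*

*Proof* Condition (A4) is immediate. For (A2), note that $2\Delta_{a_g}<R_g$. By Lemma 4(a) and (5), every client counted in $\bar N_g(S^*)$ belongs to $A_g$.

For (A1), apply Theorem 1 to $Z_g:=\{x\in V:d(x,S^*)\le R_g\}$, and choose $\pi_g$ accordingly. At least $m_g$ clients of $\mathcal C_g$ satisfy $p_j\le R_g$ or $j\in Z_g$. Since the weights are integers and $\theta=1$, at least $m_g$ clients of $\mathcal C_g$ satisfy $p_j\le R_g$ or $\pi_g(j)\in Z_g$.

Clients of the first kind pass test $J$. For those of the second kind, recall that $R_g\le\Delta_{b_g-1}$. Lemmas 3(b) and 4(c) give $d_H(\pi_g(j),S^*)\le8\Delta_{b_g-1}\le r_J/2$, so they pass as well. $\square$

The choices made so far depend only on $S^*$ and not on any random outcome.

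**Lemma 8** *For these choices in Steps 0 and 1, with probability at least $1/2$ there is a choice in Step 4 for which $S^*$ satisfies* (A3).

*Proof* Call a term $(j,s)$ of group $g$ *relevant* if $j\in A_g$. Say that it *fails* if $j$ does not pass test $s$ for $S^*$. Since $|A_g|=m_g$, the quantity $E_g(S^*)/U_g$ is at most the weight of the failing relevant terms of group $g$. We bound the safe and the unsafe terms separately.

*Case 1. Safe terms.* By (2), the relevant terms of group $g$ with $c_j^*>(1-\epsilon)r_s$ have total weight at most
$$\frac1{U_g}\sum_{j\in A_g}\frac{1+\epsilon}{1-\epsilon}\,c_j^*\le1+3\epsilon.\tag{6}$$

Now let $(j,s)$ be safe with $c_j^*\le(1-\epsilon)r_s$. Since $p_j>r_s$, we have $c_j^*=d(j,i_j)$. Call such a term *cut* if some $\mathcal Q_{g'}$ with $r_s\le\Delta_{a_{g'}-1}$ separates $j$ from $i_j$.

Suppose that the term is not cut, and let $h$ and $\ell$ be as in Step 3. If $a_{g'}\ge\ell$, then $r_s\le\Delta_h\le\Delta_{a_{g'}-1}$. So $j$ and $i_j$ share an $\ell$-zone. Their clusters in $\mathcal P_{\ell-1}$ lie inside $B(j,2\Delta_{\ell-1})$, and hence are merged at level $\ell$. The largest marked level below $\ell$ is at most $h-2$. By Lemma 4(b),
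$$d_H(j,i_j)\le(1-\epsilon)r_s+7\Delta_{h-2}\le(1-\epsilon)r_s+7r_s/\lambda\le r_s.$$
Thus the term does not fail.

Let $W_1$ be the total weight, over all groups, of the relevant terms that are cut. Lemma 3(a) and (2) give
$$\mathbb E\,W_1\le\sum_g\sum_{j\in A_g}\sum_{g'}\frac{\kappa c_j^*}{\Delta_{a_{g'}}}\cdot\frac{2\Delta_{a_{g'}-1}}{U_g}\le\frac{2\gamma^2\kappa}{\lambda}\le\frac\epsilon4.\tag{7}$$

*Case 2. Unsafe terms.* Let
$$Z:=\{(x,\ell)\in\Omega:\ \text{the $\ell$-zone of $x$ contains a point of } S^*\cap B(x,\Delta_{\ell-1})\}.$$
Choose $\pi$ in Step 4 by applying Theorem 1 to this set.

Consider an unsafe term $(j,s)$ of group $g$ and level $\ell$, with proxy $v$. If $(v,\ell)\in Z$, then Lemma 4(c) and (3) give $d_H(v,S^*)\le8\Delta_{\ell-1}\le r_s/2$, so the term does not fail.

Moreover, if $(v,\ell)\in Z$ or $(j,\ell)\in Z$, then $c_j^*\le11\Delta_{\ell-1}<R_g$, and the term is relevant by (5). So only relevant terms contribute to either side of the inequality in Theorem 1. Subtract both sides from the total weight of the relevant unsafe terms. We find that the failing relevant unsafe terms weigh at most $W_2+\epsilon$, where $W_2$ is the total weight of the relevant unsafe terms with $(j,\ell)\notin Z$. Note that $W_2$ does not depend on $\pi$.

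We now bound $\mathbb E\,W_2$. The interval $[h+1,h+3t]$ contains $t$ levels congruent to 1 modulo 3. At each of them, independently, the ball in Step 3 is split with probability at most $4\beta/\lambda\le1/2$. Hence a given term is unsafe with probability at most
$$\frac{3t+2}{M}+2^{-t}=2^{1-t}\le\frac1{2\lambda K}.$$
This event depends only on Step 3, whereas the event $(j,\ell)\notin Z$ depends only on Step 2. The two are independent. If $(j,\ell)\notin Z$, there are two possibilities.

- We have $d(j,i_j)>\Delta_{\ell-1}$. Since $p_j>r_s\ge\Delta_\ell$, we get $c_j^*>\Delta_{\ell-1}$. Then $r_s\le Kc_j^*$ by (3).
- We have $c_j^*=d(j,i_j)\le\Delta_{\ell-1}$, and some $\mathcal Q_{g'}$ with $a_{g'}\ge\ell$ separates $j$ from $i_j$. Then $r_s\le K\Delta_{a_{g'}}$ by (3).

Using (2) and Lemma 3(a) again, we obtain
$$
\mathbb E\,W_2\le\frac1{2\lambda K}\sum_g\frac1{U_g}\sum_{j\in A_g}\Bigl(2Kc_j^*+\sum_{g'}\frac{\kappa c_j^*}{\Delta_{a_{g'}}}\cdot2K\Delta_{a_{g'}}\Bigr)\le\frac{\gamma(1+\gamma\kappa)}{\lambda}\le\frac\epsilon4.\tag{8}
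$$

By (7), (8) and Markov's inequality, $W_1+W_2\le\epsilon$ with probability at least $1/2$. In that event, (6) and the two cases give, for all $g$ at once,
$$E_g(S^*)/U_g\le(1+3\epsilon)+W_1+(W_2+\epsilon)\le1+5\epsilon.\qquad\square$$

The main results follow from these lemmas.

**Theorem 2** *Fix $\gamma$ and a rational $0<\epsilon\le1/3$, and let the metric be planar or of bounded doubling dimension. Algorithm 2 runs in polynomial time, and any set $S$ that it outputs satisfies*
$$|S|\le k\qquad\text{and}\qquad\mathrm{cost}_g(S)\le(1+6\epsilon)U_g\quad\text{for all }g.$$
*If a set $S^*$ satisfies $|S^*|\le k$ and $\mathrm{cost}_g(S^*)\le U_g$ for all $g$, then with probability at least $1/2$ the algorithm outputs a set $S$ with $f(S)\le f(S^*)$.*

*Proof* The running time and the bounds on $S$ are Lemmas 6 and 5. If $S^*$ is empty, it is recorded in Step 7. Otherwise, by Lemmas 7 and 8, with probability at least $1/2$ it is admissible in some trial. That trial records a set of opening cost at most $f(S^*)$. $\square$

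**Theorem 3** *For every fixed number of groups, the colorful $k$-RFLPWP has a randomized PTAS in planar metrics and in metrics of bounded doubling dimension. The solution always respects $k$ and all outlier budgets, and it is $(1+\epsilon)$-approximate with probability at least $1/2$.*

*Proof* Let $S^*$ be optimal. With $R_g$ as above, $R_g\le\mathrm{cost}_g(S^*)\le nR_g$. For each $U_g$, try all values $R(1+\epsilon)^s$, where $R$ is a distance or a finite penalty and $0\le s\le\lceil\log_{1+\epsilon}n\rceil$. One of these polynomially many vectors satisfies
$$\mathrm{cost}_g(S^*)\le U_g\le(1+\epsilon)\,\mathrm{cost}_g(S^*)\quad\text{for all }g.$$
Run Algorithm 2 for every vector. Return the output with the best objective value, or any single facility if there is no output. By Theorem 2, the ratio is at most $(1+\epsilon)(1+6\epsilon)$ with probability at least $1/2$. Rescaling $\epsilon$ completes the proof. $\square$

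Repetition raises the success probability as usual.

**Corollary 1** *For fixed $\gamma$ and the same metrics, Theorem 3 remains true under each of the following changes.*

(a) *A hard budget $f(S)\le b$ is imposed, and the objective is $\sum_g\mathrm{cost}_g(S)$.*

(b) *The sum $\sum_g\mathrm{cost}_g(S)$ is replaced by $\max_g\mathrm{cost}_g(S)$.*

(c) *The groups may overlap, each client being charged once in the objective.*

*Proof* For (a) and (b), make the same runs and keep the best feasible output. If there is none, return any feasible set. This suffices because Theorem 2 bounds each group separately and does not increase the opening cost. For (c), split the clients into at most $2^\gamma$ disjoint types according to the groups that contain them. Then try all vectors of outlier numbers per type that respect the budgets. $\square$

### 4.3 Powers of the distance

Suppose now that connecting $j$ to $i$ costs $d(i,j)^\nu$ for a fixed integer $\nu\ge2$. The case $\nu=2$ contains colorful $k$-means with given candidate centers. The bounds (7) and (8) on the loss caused by the zones fail for these costs. However, the zones serve only to reduce the number of counters, and without them we obtain a slower scheme.

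**Theorem 4** *Fix $\gamma$, $\nu$ and $\epsilon>0$, and let the metric be planar or of bounded doubling dimension. The colorful $k$-RFLPWP with connection costs $d(i,j)^\nu$ has a randomized $(1+\epsilon)$-approximation algorithm that violates no constraint and runs in time $N^{O(\log N)}$, where $N$ is the input size.*

*Proof* Write the penalty of $j$ as $p_j^\nu$, so that client $j$ costs $c_j(S)^\nu$. Then (1) holds with $dr$ replaced by $d(r^\nu)$. We change Algorithm 2 as follows.

- In Step 0, require $R_g^\nu\le U_g$. Take a rational $r_0\in[\epsilon R_g/(2n),\epsilon R_g/n]$, and put $r_s:=(1+\epsilon)^sr_0$ and $w_s:=r_{s+1}^\nu-r_s^\nu$.
- Omit Step 2, the levels $a_g$ and condition (A2). The only zone is $V$.
- Choose $t$ so that $2^{1-t}\le\epsilon/(2\gamma(2K)^\nu)$, and define $M$ from $t$ as before.
- Replace the factor $1+5\epsilon$ in (A3) by $(1+3\epsilon)^\nu+2\epsilon$.

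Inequalities (3), Lemma 4 and the remaining parts of Lemma 7 are unaffected. The right side of (2) becomes $((1+\epsilon)x)^\nu$.

In Lemma 8, the bound (6) becomes $(1+3\epsilon)^\nu$. No term is cut, so $W_1=0$. Only the first of the two possibilities before (8) can occur, so
$$\mathbb E\,W_2\le2^{1-t}\gamma(2K)^\nu\le\epsilon/2.$$
Thus $S^*$ is admissible in some trial with probability at least $1/2$. Since $m_gr_0^\nu\le\epsilon U_g$, the proof of Lemma 5 gives $\mathrm{cost}_g(S)\le((1+3\epsilon)^\nu+3\epsilon)U_g$ for every admissible $S$.

The total weight in Step 4 is at most $n(2K)^\nu$, so there are still polynomially many trials. In Step 6 we keep every $N_{g,s}$ as a separate counter. Each group has $J=O(\log n)$ radii, so the dynamic program of Lemma 2 takes time $N^{O(\log N)}$. Finally, we enumerate the targets and rescale $\epsilon$ as in Theorem 3. $\square$

## 5 Discussions

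We have shown that, in planar and doubling metrics, facility location admits a randomized PTAS even with penalties, a bound on the number of facilities and a fixed number of exact outlier budgets. The analysis leaves the optimal solution unchanged. It changes only the points at which the coverage of that solution is measured, which is why no constraint is violated.

The number of groups cannot be part of the input. This follows from a reduction like the one for colorful $k$-center in [3]. Given a graph, place its vertices at distinct points of a line, each with a free facility. For each edge, create a group with one client at each endpoint, infinite penalties and outlier budget 1. The optimum is zero exactly when the graph has a vertex cover of size at most $k$. Hence no finite ratio is possible unless P = NP.

Three questions remain. First, we do not know whether Theorem 4 can be made polynomial. Second, Lemma 1(b) fails for general minor-free graphs (see [15]), and it would be interesting to know whether the stochastic embeddings of [15] can replace it. Third, the exponent of our running time grows very quickly with $\gamma$ and $1/\epsilon$, and we do not know whether its dependence on $\epsilon$ can be removed.
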